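# On inference for the net survival from a cancer registry and an unlinked life table

Claude

*Autonomous unpublished manuscript*

## Abstract

Net survival is usually estimated with a general-population life table standing in for non-cancer mortality, although the table includes the patients themselves. Komukai, Hattori and Rachet (2023) proposed an adjustment and argued that it is pointwise consistent, assuming that their annual approximations are exact and that patient survival can be extrapolated log-linearly. We remove both assumptions and give a large-sample theory.

We consider a closed, initially cancer-free cohort with independent censoring, whose dates of death are known but not linked to the registry. Beyond a fixed duration since diagnosis, patient mortality is assumed to depend only on attained age. Under boundedness and positivity conditions on the rates, and without smoothness conditions, explicit estimators of the non-cancer survival and the net survival are root-$n$ asymptotically normal and semiparametrically efficient. Their variances can be estimated consistently.

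We then drop the assumptions on initial prevalence and late mortality. Given upper limits for the initial prevalence and for the excess hazard of unobserved patients, and under two conditions on the observable distributions, we derive sharp bounds on the non-cancer survival. In this larger model, consistent point estimation is in general impossible.

## 1. Introduction

Causes of death are often missing or unreliable in cancer registries. Survival from cancer is therefore estimated by removing the hazard of other causes from the patients' overall hazard, and that hazard is taken from a life table (Ederer, Axtell and Cutler, 1961; Perme, Stare and Estève, 2012). The life table, however, also counts deaths from the cancer under study. This leads to overestimation of the net survival.

Talbäck and Dickman (2011) measured the bias using individually linked population records. Hinchliffe, Dickman and Lambert (2012) and Ellison (2014) adjusted life tables using cause-of-death statistics. Leontyeva et al. (2022) studied the sampling variation of population mortality by a parametric bootstrap. The balance equations connecting incidence, prevalence and mortality are classical; see Keiding (1991) and Brinks (2017).

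The closest work is Komukai, Hattori and Rachet (2023), hereafter KHR, whose adjustment needs neither linkage nor causes of death. Their main theoretical result, in their Appendix D, is convergence in probability of the estimated non-cancer survival at integer times. It assumes that two annual approximations have no asymptotic error, that residual life among prevalent patients is independent of time since diagnosis, and that log-linear extrapolation beyond follow-up is correct. It gives no rate, limit distribution or standard error, and it does not cover the resulting estimator of the net survival.

In this paper, we strengthen that result in three ways. Throughout, the cohort is closed, censoring is independent, and the rates satisfy boundedness and positivity conditions.

1. **Distribution theory without extrapolation.** Suppose the cohort starts cancer-free and the mortality of long-term survivors depends only on attained age. We obtain uniform root-$n$ convergence of the non-cancer survival estimator, and asymptotically valid confidence intervals for both the non-cancer and the net survival (Theorem 1). The theorem uses exact dates of death in the population. A version for annual tables holds when non-cancer mortality is constant within years (Corollary 1).
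2. **Optimality.** In the model of Theorem 1, with the excess hazard bounded away from zero, no regular estimator based on the unlinked data has a smaller asymptotic variance (Theorem 2).
3. **Sharp bounds.** When some patients are entirely outside follow-up, we determine the exact range of the non-cancer survival under limits on their initial prevalence and excess hazard, given two conditions on the observable distributions (Theorem 3).

Section 2 reviews the net survival and the existing adjustment. Section 3 formulates the cohort behind the life table. Section 4 presents the assumptions, the estimators and their properties. Section 5 gives the bounds, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Estimation of the net survival

### 2.1 The estimand

Fix a year of birth and the time-invariant covariates, so that we work along one diagonal of the Lexis diagram. Time $a\in[0,\omega]$ is measured from the start of registration on this diagonal. The time of diagnosis $U$ determines both age and calendar year at diagnosis, and plays the role of $Z_D$ in KHR.

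Let $T_O$ be the time from diagnosis to death. Its hazard given $U=u$ is
$$
\lambda_O(s|u)=\mu(u+s)+\lambda_E(s|u),
$$
where $\mu$ is the non-cancer hazard and $\lambda_E\ge0$ is the excess hazard. Write $S_O(s|u)$ for its survival function, and put
$$
\Lambda_P(a)=\int_0^a\mu(x)\,dx,\qquad S_P(t|u)=\exp\{\Lambda_P(u)-\Lambda_P(u+t)\}.
$$
For a nondegenerate interval $\mathcal U\subset[0,\omega-t]$, the net survival of patients diagnosed in $\mathcal U$ is
$$
S_E(t)=E\left[\frac{S_O(t|U)}{S_P(t|U)}\,\Big|\,U\in\mathcal U\right]. \tag{1}
$$

### 2.2 Revisiting the existing adjustment

Let $\tilde S(1|u)$ be the one-year survival in the life table, $\alpha$ the prevalence at $u$, and $\Pi$ the distribution of duration among prevalent patients. At $t=1$, the estimator in Section 4.4 of KHR is the empirical version of
$$
\frac{\tilde S(1|u)-\alpha\int S_O(1+s|u-s)\,d\Pi(s)}{1-\alpha}. \tag{2}
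$$
A prevalent patient is known to have survived the first $s$ years. The integrand should therefore be divided by $S_O(s|u-s)$, and this factor is absent from their equation (7).

To see the effect, let $\mu$ be constant and $\lambda_E=0$, so that no adjustment is needed. Even with $\alpha\in(0,1)$ and $\Pi$ known exactly, (2) equals
$$
e^{-\mu}\,\frac{1-\alpha\int e^{-\mu s}d\Pi(s)}{1-\alpha}>e^{-\mu}=S_P(1|u).
$$
By continuity, (2) also exceeds $S_P(1|u)$ for small constant $\lambda_E>0$. This concerns the formula as printed, and we make no claim about its implementation. We construct a different estimator.

## 3. Formulating the cohort behind the life table

The cohort has $n$ independent and identically distributed members alive at time 0, with no migration. For each member, let $L$ be the time of death, with $L=\infty$ for those alive at $\omega$. Set $U=\infty$ if there is no diagnosis in $[0,\omega]$.

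A patient has a potential censoring time $C$, measured from diagnosis. The registry record is $X=(U,T,\Delta)$, where $T=\min(T_O,C)$ and $\Delta=1\{T_O\le C\}$. When $U=\infty$ we write $X=\emptyset$.

The data are the two **unordered lists**
$$
\{X_1,\dots,X_n\}\quad\text{and}\quad\{L_1,\dots,L_n\}. \tag{3}
$$
They concern the same people, so they are dependent. In particular, a patient lost to follow-up still contributes to the life table.

Fix a duration $\tau>0$ and let $T^*=\min(T_O,\tau)$. For bounded $\phi$, write $F\phi=E[1\{U\le\omega\}\phi(U,T^*)]$. Define
$$
\begin{aligned}
D(a)&=\Pr(L\le a), & B(a)&=F1\{T^*<\tau,\ U+T^*\le a\},\\
I(a)&=F1\{U\le a\}, & K(a)&=F1\{T^*=\tau,\ U+\tau\le a\}.
\end{aligned}
$$
Thus $D$ counts all deaths, $I$ diagnoses, $B$ deaths within $\tau$ years of diagnosis, and $K$ patients who reach duration $\tau$. We call the last group long-term survivors.

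The proportion of the cohort who are alive and were registered within the last $\tau$ years is $I-B-K$. Removing them from the living leaves
$$
R=1-D-I+B+K=H+Q. \tag{4}
$$
Here $H(a)$ is the probability of being alive and cancer-free. The term $Q(a)$ is the probability of being alive as a long-term survivor or as a patient diagnosed before time 0.

## 4. Estimation when the life table contains cancer deaths

### 4.1 Assumptions

- **(M-1)** A cancer-free member is diagnosed at rate $\iota(a)$ and dies at rate $\mu(a)$. Patients die at rate $\lambda_O$. All rates are measurable and bounded, $\iota$ and $\mu$ are bounded away from zero, and $H(0)>0$.
- **(M-2)** $C$ is independent of the natural history. Its survival function is $G(s)=\exp(-\int_0^s\lambda_C)$ on $[0,\tau]$, with $\lambda_C$ bounded. Its distribution beyond $\tau$ is arbitrary.
- **(T-1)** Nobody has cancer at time 0.
- **(T-2)** For $s>\tau$, $\lambda_O(s|u)=\lambda_1(u+s)$ for an unknown function $\lambda_1$.

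Assumption (M-1) contains the usual premise that patients and cancer-free people share the same non-cancer hazard. Assumption (M-2) is KHR's (A-2), with a regularity condition. Follow-up may stop shortly after $\tau$. Assumption (T-1) corresponds to their prevalence recursion, which starts from zero at birth.

Assumption (T-2) is weaker than their (B-3), which makes residual life independent of duration for all prevalent patients. Even when imposed only at integer ages, (B-3) implies (T-2) for every $\tau\ge1$. We allow arbitrary duration dependence during the first $\tau$ years and impose no parametric form afterwards. We also do not need their (B-2), the independence of time to diagnosis and subsequent time to cancer death.

If $\tau\ge\omega$, then (T-2) plays no role, and all integrals over $[\tau,\omega]$ below are zero.

### 4.2 An explicit formula for $S_P(t|u)$

Under (M-1), $H'=-I'-\mu H$. Dividing by $H$ and integrating gives
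$$
S_P(t|u)=\frac{H(u+t)}{H(u)}\exp\left\{\int_u^{u+t}\frac{dI}{H}\right\}. \tag{5}
$$
Let $\Lambda_1(a)=\int_\tau^a\lambda_1$ and $S_1(x,a)=\exp\{\Lambda_1(x)-\Lambda_1(a)\}$. Under (T-1) and (T-2), conditioning on the time at which duration $\tau$ is reached gives
$$
Q(a)=\int_\tau^aS_1(x,a)\,dK(x), \tag{6}
$$
with $Q=0$ before $\tau$. The registry determines $F$ and $\Lambda_1$, and the life table determines $D$. Hence (4)–(6) identify $S_P$ exactly.

### 4.3 The estimators

Divide $[0,\omega]$ into $J=J_n$ intervals $\mathcal B_j$ of equal length, where
$$
J\to\infty,\qquad J\log n/n\to0. \tag{7}
$$
Let $\hat G_j$ be the Kaplan–Meier estimator of the censoring distribution among patients diagnosed in $\mathcal B_j$. Put
$$
\hat F\phi=\frac1n\sum_{j}\sum_{i:U_i\in\mathcal B_j}\frac{1\{C_i\ge T_i^*\}}{\hat G_j(T_i^*-)}\,\phi(U_i,T_i^*).
$$
This gives $\hat I,\hat B,\hat K$. Let $\hat D$ be the empirical distribution function of the $L_i$, and define $\hat R$ by (4).

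Let $Y_1(a)$ be the number of long-term survivors under follow-up at $a$, and put $y_1=EY_1/n$. Let $\hat\Lambda_1$ be their Nelson–Aalen estimator on the time scale $a$. Set $\hat S_1(x,a)=\prod_{x<y\le a}\{1-d\hat\Lambda_1(y)\}$, and define $\hat Q$ by substitution in (6). Finally, put
$$
\hat H=\hat R-\hat Q,\qquad \hat\Lambda_P(a)=-\log\hat H(a)-\int_0^a\frac{d\hat I}{\hat H},
$$
and $\hat S_P(t|u)=\exp\{\hat\Lambda_P(u)-\hat\Lambda_P(u+t)\}$. The definition is arbitrary when $\hat H$ is not positive, an event whose probability tends to zero.

For $0<t\le\tau$, let $f(u,s)=1\{u\in\mathcal U,\ s\ge t\}/S_P(t|u)$ and $p=F1\{U\in\mathcal U\}$. Then (1) equals $Ff/p$. We estimate it by $\hat S_E(t)=\hat F\hat f/\hat p$. This applies the $1/S_P$ weighting of Perme et al. (2012) directly to the survival indicators.

### 4.4 Large-sample properties

Let $\theta$ be either $S_P(t|u)$, with $u+t\le\omega$, or $S_E(t)$, with $t\le\tau$. Define $k$ and $\phi_0$ as follows.

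| $\theta$ | $k(a)$ | $\phi_0$ |
|---|---|---|
| $S_P(t\mid u)$ | $-\theta\,1\{u<a\le u+t\}$ | $0$ |
| $S_E(t)$ | $F[f\,1\{U<a\le U+t\}]/p$ | $(f-\theta1\{U\in\mathcal U\})/p$ |

Put
$$
\rho(a)=\int_a^\omega\frac{k}{H}\,d\Lambda_P,\qquad \beta=\frac kH+\rho,\qquad m_1(a)=\int_a^\omega\beta(x)S_1(a,x-)\,d\Lambda_1(x),
$$
with $\beta=m_1=0$ beyond $\omega$. Define
$$
\bar\beta(u,s)=1\{s<\tau\}\beta(u+s)+1\{s=\tau\}m_1(u+\tau),\qquad \phi=\phi_0+\rho(U)-\bar\beta.
$$
Let $m_\phi(u,s)=E[\phi\mid U=u,T^*>s]$ and $v(s)=F[1\{T^*>s\}\{\phi-m_\phi(U,s)\}^2]$. Write $A=1-H-I$ for the cumulative probability of dying cancer-free. The asymptotic variance is
$$
\begin{aligned}
\sigma^2={}&\int_0^\omega\beta^2dA+F\{\rho(U)+\phi_0\}^2-\rho(0)^2\\
&+\int_0^\tau v\,d(1/G)+\int_\tau^\omega(\beta-m_1)^2Q\left(\frac Q{y_1}-1\right)d\Lambda_1.
\end{aligned} \tag{8}
$$
The first line is the variance under complete follow-up. The remaining terms are the costs of censoring before and after $\tau$.

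Let $\hat\sigma^2$ be the plug-in version of (8). In it, use the pooled Kaplan–Meier estimator for $G$, use $Y_1/n$ for $y_1$, and use
$$
\hat v(s)=\sum_j\min_{b\in\mathbb R}\hat F[1\{U\in\mathcal B_j,\ T^*>s\}(\hat\phi-b)^2].
$$
All these quantities can be computed from (3).

**Theorem 1.** *Assume (M-1), (M-2), (T-1), (T-2) and (7).*

*(a) The process $\sqrt n(\hat\Lambda_P-\Lambda_P)$ converges weakly on $[0,\omega]$ to a continuous centred Gaussian process. In particular,*
$$
\sup_{u+t\le\omega}|\hat S_P(t|u)-S_P(t|u)|=O_P(n^{-1/2}).
$$

*(b) For either choice of $\theta$, $\sqrt n(\hat\theta-\theta)\to N(0,\sigma^2)$ in distribution.*

*(c) $\hat\sigma^2\to\sigma^2$ in probability. If $\sigma>0$, Wald intervals therefore have their nominal asymptotic coverage.*

One might hope to improve on $\hat\theta$ by probabilistically matching censored patients to population deaths. The next result rules out a first-order gain by this or any other method.

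**Theorem 2.** *In addition, suppose that $\lambda_E$ is bounded away from zero and $\sigma>0$. There is a submodel $\{P_\epsilon\}$ through the true law, satisfying (M-1), (M-2), (T-1) and (T-2), such that every estimator $\tilde\theta$ based on (3) obeys*
$$
\sup_{z_0>0}\liminf_{n\to\infty}\sup_{|z|\le z_0}E_{z/\sqrt n}\,w\!\left(\sqrt n\,|\tilde\theta-\theta(P_{z/\sqrt n})|\right)\ge E\,w(|N(0,\sigma^2)|)
$$
*for every continuous nondecreasing $w\ge0$. The limit law of any estimator that is regular along this submodel is a convolution of $N(0,\sigma^2)$ with another law. The estimator $\hat\theta$ is regular along the submodel and has limit $N(0,\sigma^2)$.*

Published life tables often give $D$ only at integer times. If $\mu$ equals a constant $\mu_j$ on $[j,j+1)$, solving $H'=-I'-\mu H$ gives
$$
H(j)=H(j+1)e^{\mu_j}+\int_j^{j+1}e^{\mu_j(x-j)}\,dI(x). \tag{9}
$$

**Corollary 1.** *Under the assumptions of Theorem 1, let $\omega$ be an integer and $\mu$ be constant within years. The empirical versions of (9) use $\hat D$ only at integers. With probability tending to one, they have unique roots $\hat\mu_j$, and these are jointly root-$n$ asymptotically normal about the $\mu_j$. The resulting estimator of $S_P$ is uniformly root-$n$ consistent.*

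## 5. Bounds when some patients are outside the registry's follow-up

We now drop (T-1) and (T-2), and suppose that every record ends at duration $\tau$ at the latest. Patients diagnosed before time 0 have no record. We call these patients and the long-term survivors *hidden*. They make up the term $Q$ in (4).

The death rate in the group represented by $R$ is observable:
$$
\nu=\frac{(D-B)'}{R},\qquad S_*(t|u):=e^{-\int_u^{u+t}\nu}=\frac{R(u+t)}{R(u)}\exp\left\{\int_u^{u+t}\frac{d(I-K)}R\right\}. \tag{10}
$$
Let $\kappa(a)$ be the mean excess hazard of hidden patients, and put $q=Q/R$. Counting deaths gives $(D-B)'=\mu R+\kappa Q$, or
$$
\mu=\nu-\kappa q. \tag{11}
$$
For example, suppose the excess hazard vanishes after duration $\tau$. Then $S_P(t|u)=S_*(t|u)$ for $u\ge\tau$, whatever the initial prevalence. In that case $\tau$ years of registry history suffice.

More generally, fix $\bar q\in[0,1)$ and $\bar\kappa\in[0,\infty)$. Consider natural histories as in (M-1), except that rates may vanish. Call one *compatible* if it reproduces the law of $X$ and the law of $L$, has $Q(0)\le\bar q$, and gives every hidden patient an excess hazard in $[0,\bar\kappa]$.

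Put $\gamma_I=I'/R$, $\gamma_K=K'/R$ and $d(a,q)=\min\{\nu(a),\bar\kappa q\}$. Consider the equation
$$
q'=\gamma_K(1-q)+\gamma_Iq-\delta(1-q). \tag{12}
$$
For $s\in[0,\omega]$, let $q_s$ be its solution with $q_s(0)=\bar q$, using $\delta=0$ up to $s$ and $\delta=d(a,q_s)$ afterwards.

**Theorem 3.** *Let the data arise under (M-1) and (M-2), with records ending at $\tau$. Suppose that $\nu(x+s)\le\lambda_O(s|x)$ whenever $x\ge0$, $s\le\tau$ and $x+s\le\omega$, and that $q_\omega<1$ on $[0,\omega]$. Fix $t>0$ and $u+t\le\omega$.*

*(a) The values of $S_P(t|u)$ over all compatible natural histories form exactly the interval*
$$
\left[S_*(t|u),\ \ S_*(t|u)\exp\left\{\max_{u\le s\le u+t}\int_s^{u+t}d(a,q_s(a))\,da\right\}\right]. \tag{13}
$$

*(b) Under (7), the plug-in estimator from the last expression in (10) is root-$n$ asymptotically normal. If $\bar\kappa q_\omega\le\nu$ on $[0,\omega]$, the upper endpoint can also be estimated with error $O_P(n^{-1/2})$.*

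*(c) Suppose that $\bar\kappa>0$, and that $\bar q>0$ or $u+t>\tau$. Then no estimator based on (3) is consistent for $S_P(t|u)$ under every compatible natural history.*

Given $\bar q$, both conditions in the theorem involve only observable distributions. The first says that recent patients have at least the mortality of the rest of the cohort. The second says that $\bar q$ leaves enough cancer-free people to generate the registered diagnoses.

The upper endpoint is attained by a history with a single switch. Hidden patients have no excess mortality up to some time $s$ and the largest permitted excess mortality thereafter. The ratio of the endpoints is at most $\exp(\bar\kappa\int_u^{u+t}q_\omega)$. If $q_\omega\le0.02$ and $\bar\kappa=0.02$ per year, ten-year non-cancer survival is thus determined to within a factor $e^{0.004}$.

For $t\le\tau$, dividing $S_O(t|u)$ by the endpoints gives sharp bounds on the conditional net survival.

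## 6. Discussion

KHR's central idea is that the registry contains the information needed to remove patients from the life table. Theorems 1 and 2 show that, under a weaker form of their residual-life assumption, this can be done efficiently and with valid standard errors. The variance (8) accounts for the dependence between the two data sources. Theorem 3 shows why some assumption about unobserved patients is needed for point estimation.

We have treated one Lexis diagonal. Finitely many independent cohorts of comparable size can be combined by adding their linear expansions. We have not treated migration, or differences in non-cancer mortality between patients and others. Efficiency is proved only in the setting of Theorem 2. Averaging the bounds of Section 5 over $u$ gives valid bounds on the marginal net survival, but we do not claim that the resulting lower bound is sharp. The results are asymptotic, and we have not studied finite-sample performance.

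## Appendix

Throughout, $c$ and $c'$ denote positive constants that do not depend on $n$. We repeatedly use the following fact.

**(S)** Suppose $\sqrt nW_n$ converges weakly to a continuous process, and $V_n$ has total variation $O_P(1)$ and supremum norm $o_P(1)$. Then $\sup_a|\int_0^aW_n\,dV_n|=o_P(n^{-1/2})$.

To prove it, approximate $\sqrt nW_n$ by a step function on a fixed fine grid. The integral of the step function tends to zero. The remainder is bounded by the modulus of continuity times the variation of $V_n$. The argument also applies to left limits of $W_n$, and uniformly to families of $V_n$ satisfying the conditions uniformly.

### A: The weighted empirical measure

For $s\le\tau$, put $Y(s)=1\{T\ge s\}$, and define
$$
M_C(s)=1\{T\le s,\Delta=0\}-\int_0^sY\lambda_C,\qquad M_O(s)=1\{T\le s,\Delta=1\}-\int_0^sY\lambda_O.
$$
For any bounded $\phi$, let $\xi_\phi(\emptyset)=0$. For a patient, let
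$$
\begin{aligned}
\xi_\phi(X)&=\phi(U,T^*)-\int_0^\tau\frac{\phi(U,T^*)-m_\phi(U,s)}{G(s)}\,dM_C(s)\\
&=m_\phi(U,0)+\int_0^\tau\frac{\phi(U,s)-m_\phi(U,s)}{G(s)}\,dM_O(s).
\end{aligned} \tag{14}
$$
This is the augmented weighting transform of Robins and Rotnitzky (1992). To check the equality, let $V(s)$ be the conditional mean of $\phi$ given $U$ and the uncensored history up to duration $s$. Both lines equal $V(0)+\int_0^\tau1\{C\ge s\}G(s)^{-1}dV(s)$, the first by integration by parts. In particular, $E\xi_\phi=F\phi$.

**Lemma 1.** *Assume (M-1), (M-2) and (7). For every bounded measurable $\phi$,*
$$
\hat F\phi=n^{-1}\sum_i\xi_\phi(X_i)+o_P(n^{-1/2}).
$$
*Moreover, $\sqrt n(\hat D-D,\hat I-I,\hat B-B,\hat K-K)$ converges weakly to a continuous centred Gaussian process.*

*Proof.* Let $n_j$ be the number of patients in bin $j$, and $Y^j(s)$ the number at risk in it. Both $I'$ and $\Pr(T\ge\tau\mid U)$ are bounded below. By Chernoff's inequality, the event
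$$
\mathcal E_n=\{n_j\ge cn/J\text{ and }Y^j(\tau)\ge\max(2,cn_j)\text{ for all }j\}
$$
has probability at least $1-2Je^{-c'n/J}\to1$.

Use the filtration that contains all natural histories at time zero and reveals censoring as duration increases. Write $\phi_i=\phi(U_i,T_i^*)$, and let $\bar\phi_j(s)$ be the mean of $\phi_i$ over those at risk in bin $j$. Consider
$$
\sum_{i:U_i\in\mathcal B_j}\phi_i\frac{1\{C_i>s\wedge T_i^*\}}{\hat G_j(s\wedge T_i^*)}.
$$
This process changes only when someone is censored. That person's weight is then shared equally among the others at risk, as in Efron's (1967) redistribution. If patient $i$ is censored at $s$ and $Y^j(s)\ge2$, the jump is
$$
-\zeta_j(s)\{\phi_i-\bar\phi_j(s)\},\qquad \zeta_j(s)=\frac{Y^j(s)}{\{Y^j(s)-1\}\hat G_j(s-)}.
$$
These possible jumps sum to zero over the risk set, so their compensator vanishes. Let $F_n$ be the uncensored empirical version of $F$. On $\mathcal E_n$ we have, exactly,
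$$
\hat F\phi-F_n\phi=-\frac1n\sum_j\sum_{i:U_i\in\mathcal B_j}\int_0^\tau\zeta_j(\phi_i-\bar\phi_j)\,dM_{C,i}. \tag{15}
$$
Set $\zeta_j(s)=0$ whenever $Y^j(s)<\max(2,cn_j)$. This predictable change has no effect on $\mathcal E_n$. Since $\hat G_j(s-)\ge Y^j(s)/n_j$, the integrands in (15) are now uniformly bounded.

Fix $s<\tau$. Given $n_j$, the patients in bin $j$ are i.i.d. Their probability of being at risk is bounded below uniformly in $j$. Hence
$$
\hat G_j(s-)-G(s)\quad\text{and}\quad\bar\phi_j(s)-E[\phi\mid U\in\mathcal B_j,T^*>s]
$$
are $O_P(n_j^{-1/2})$, with constants independent of $j$. By Lebesgue differentiation, the conditional mean for the bin containing $u$ tends to $m_\phi(u,s)$ for almost every $u$.

Bounded convergence and the martingale isometry now allow us to replace the integrand in (15) by $\{\phi_i-m_\phi(U_i,s)\}/G(s)$, with mean squared error $o(1/n)$. This proves the expansion.

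It remains to prove tightness. An increment of $\hat I$, $\hat B$ or $\hat K$ over an interval of length $l$ has the form $\hat F\phi$, where $\phi$ is an indicator and $F\phi\le cl$. After multiplication by $\sqrt n$, the martingale in (15) has jumps at most $c/\sqrt n$ and predictable variation at most $cF_n\phi$. By the Burkholder–Rosenthal inequality, its fourth moment is at most $c(l^2+l/n)$. The same bound holds for $\sqrt n(F_n-F)\phi$.

Use dyadic grids down to a mesh of order $n^{-3/4}$. At level $r$, the largest increment has $L^4$ norm at most $c2^{-r/4}$. These bounds are summable, which gives asymptotic equicontinuity on the finest grid. Between grid points, the estimators are monotone and their limits are Lipschitz. The additional oscillation is therefore bounded by the largest finest-level increment plus $O(n^{-1/4})$.

Tightness for $\hat D$ is classical. The expansion and the multivariate central limit theorem give the joint finite-dimensional limits. ∎

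### B: The long-term survivors

Let $M_1$ be a member's counting-process martingale, on the time scale $a$, for an observed death after duration $\tau$. Since $G$ is right-continuous and $G(\tau)>0$, it is positive slightly beyond $\tau$. Together with the lower bound on $I'$, this gives
$$
c(a-\tau)\le y_1(a)\le Q(a)\le c'(a-\tau),\qquad \tau<a\le\omega. \tag{16}
$$
Thus $Q/y_1$ is bounded, although the risk set is empty at $\tau$. Define
$$
Z_n(a)=\frac1n\sum_i\int_\tau^a\frac Q{y_1}\,dM_{1,i}.
$$

**Lemma 2.** *Under the assumptions of Theorem 1, $\hat\Lambda_1$ and $\hat S_1$ are uniformly consistent. Uniformly in $a$,*
$$
\hat Q(a)-Q(a)=\int_\tau^aS_1(x,a)\,d(\hat K-K-Z_n)(x)+o_P(n^{-1/2}).
$$

*Proof.* For any $\eta>0$, the increments of $\hat\Lambda_1$ are uniformly consistent on $[\tau+\eta,\omega]$, where $y_1$ is bounded below. Also $E\hat\Lambda_1(\tau+\eta)\le c\eta$. Hence $\hat\Lambda_1$ is uniformly consistent on $[\tau,\omega]$. So is its product integral $\hat S_1$.

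Put $\tilde Z_n(a)=\int_\tau^aQ\,d(\hat\Lambda_1-\Lambda_1)$. The contribution of $\{Y_1=0\}$ has expected absolute value at most $c\int Qe^{-ny_1}=O(1/n)$, by (16). The rest of $\tilde Z_n-Z_n$ is a martingale. Its terminal second moment, multiplied by $n$, is
$$
\int_\tau^\omega Q^2E\left[1\{Y_1>0\}\left(\frac n{Y_1}-\frac1{y_1}\right)^2\frac{Y_1}n\right]d\Lambda_1.
$$
Since $Y_1$ is binomial, $E[1\{Y_1>0\}n/Y_1]$ is at most $2/y_1$ and tends to $1/y_1$. The integrand therefore tends to zero and is at most $3Q^2/y_1$. Dominated convergence and Doob's inequality give $\sup|\tilde Z_n-Z_n|=o_P(n^{-1/2})$.

The integrand of $Z_n$ is bounded, so the martingale central limit theorem applies to $\sqrt nZ_n$. Its convergence is joint with that in Lemma 1, because all the leading terms are i.i.d. sums.

Now let $e=\hat Q-Q$ and $W_n=\hat K-K-\tilde Z_n$. Subtracting $dQ=dK-Q\,d\Lambda_1$ from $d\hat Q=d\hat K-\hat Q_-d\hat\Lambda_1$ gives $de=dW_n-e_-d\hat\Lambda_1$. Therefore
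$$
e(a)=\int_\tau^a\hat S_1(x,a)\,dW_n(x)=W_n(a)-\int_\tau^aW_n(x-)\,\hat S_1(dx,a).
$$
The functions $x\mapsto\hat S_1(x,a)$ are monotone, bounded by one and uniformly consistent. By (S), we may replace $\hat S_1$ by $S_1$. We may then replace $\tilde Z_n$ by $Z_n$. ∎

### C: Proofs of Theorem 1 and Corollary 1

**Part (a).** Write $\dot D=\hat D-D$, and similarly $\dot I,\dot B,\dot K$. Let $\dot Q$ be the leading term in Lemma 2. Since $A=D-B-K+Q$, put
$$
\dot A=\dot D-\dot B-\dot K+\dot Q,\qquad\dot H=-\dot A-\dot I.
$$
The function $H$ is bounded below. Taylor expansion and (S) give $\hat\Lambda_P-\Lambda_P=\dot\Lambda+o_P(n^{-1/2})$ uniformly, where
$$
\dot\Lambda(a)=-\frac{\dot H(a)}{H(a)}-\int_0^a\frac{d\dot I}H+\int_0^a\frac{\dot H\,dI}{H^2}=\int_0^a\frac{d\dot A-\dot H\,d\Lambda_P}{H}. \tag{17}
$$
The second equality uses $dH+dI=-H\,d\Lambda_P$. After integration by parts, $\dot\Lambda$ is a bounded linear image of the processes in Lemmas 1 and 2. This proves (a).

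**Part (b).** For either estimand,
$$
\hat\theta-\theta=(\hat F-F)\phi_0+\int k\,d\dot\Lambda+o_P(n^{-1/2}). \tag{18}
$$
For $S_P$, this follows by expanding the exponential. For $S_E$, the same expansion produces the term $p^{-1}\hat F[f\{\dot\Lambda(U+t)-\dot\Lambda(U)\}]$. Lemma 1 and monotonicity show that $a\mapsto\hat F[f1\{U\le a\}]$ is uniformly consistent. By (S), we may replace $\hat F$ by $F$ in this term, and Fubini's theorem gives (18).

From (17), and from $d\dot Q=d\dot K-dZ_n-\dot Q\,d\Lambda_1$, two further applications of Fubini's theorem give
$$
\int k\,d\dot\Lambda=\int\beta\,d\dot A+\int\rho\,d\dot I,
$$
$$
\int\beta\,d(\dot K-\dot Q)=\int m_1\,d\dot K+\int(\beta-m_1)\,dZ_n.
$$
Consequently,
$$
\hat\theta-\theta=\int\beta\,d\dot D+(\hat F-F)\phi-\int(\beta-m_1)\,dZ_n+o_P(n^{-1/2}). \tag{19}
$$
Integration by parts shows that $E\beta(L)+F\phi=\int\beta\,dA+\int\rho\,dI=\rho(0)$. By Lemma 1, $\hat\theta$ is thus asymptotically linear with the bounded, mean-zero influence function
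$$
\psi(X,L)=\beta(L)-\rho(0)+\xi_\phi(X)-\int_\tau^\omega(\beta-m_1)\frac Q{y_1}\,dM_1. \tag{20}
$$

To compute its variance, let $M_1^0$ be the uncensored version of $M_1$. Since $dm_1=-(\beta-m_1)d\Lambda_1$, every patient satisfies
$$
\beta(L)=\bar\beta(U,T^*)+\int(\beta-m_1)\,dM_1^0. \tag{21}
$$
Hence $\psi=\psi_1+\psi_2+\psi_3$, where
$$
\begin{aligned}
\psi_1&=1\{U=\infty\}\beta(L)+1\{U\le\omega\}\{\rho(U)+\phi_0\}-\rho(0),\\
\psi_2&=\xi_\phi-1\{U\le\omega\}\phi,\\
\psi_3&=\int(\beta-m_1)\left(1-1\{C\ge a-U\}\frac Q{y_1}\right)dM_1^0(a).
\end{aligned}
$$
The term $\psi_2$ has mean zero given the natural history. The term $\psi_3$ vanishes for non-patients, and for patients it has mean zero given $(U,T^*,C)$. The three terms are therefore uncorrelated.

The variance of $\psi_1$ is the first line of (8). By the martingale isometry, the variances of $\psi_2$ and $\psi_3$ are the two terms in its second line. For $\psi_3$, the expected squared weight over those at risk is $Q-2Q+Q^2/y_1$. This proves (b).

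**Part (c).** The estimators $\hat k,\hat\rho,\hat\beta,\hat m_1,\hat\phi_0,\hat\phi$ are uniformly consistent. They are built from uniformly consistent functions by algebraic operations and by integration against measures whose variation is bounded in probability. The first line of (8) is therefore estimated consistently.

As a function of $\hat\phi$, $\hat v(s)^{1/2}$ is a seminorm bounded by the $L^2(\hat F)$ norm. We may thus replace $\hat\phi$ by $\phi$. Applied to a single bin, (15) gives, for bounded $g$,
$$
(n/n_j)\hat F[1\{U\in\mathcal B_j\}g]=E[g\mid U\in\mathcal B_j]+O_P(n_j^{-1/2}),
$$
with constants independent of $j$. Take $g=\phi^r1\{T^*>s\}$ for $r=0,1,2$. Lebesgue differentiation and bounded convergence give $\hat v(s)\to v(s)$ in probability for each $s<\tau$. Both functions are bounded and nonincreasing, and $1/\hat G$ converges uniformly to the continuous function $1/G$. Hence $\int\hat v\,d(1/\hat G)\to\int v\,d(1/G)$.

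The last integral in (8) is estimated consistently over $[\tau+\eta,\omega]$. Near $\tau$, use $\hat Q^2\le2Q^2+O_P(1/n)$, together with
$$
E\int_\tau^{\tau+\eta}\left\{1+\left(Q^2+\frac1n\right)\frac n{Y_1}\right\}d\hat\Lambda_1\le\int_\tau^{\tau+\eta}\left(2+\frac{2Q^2}{y_1}\right)d\Lambda_1\le c\eta.
$$
Letting $\eta\downarrow0$ proves (c). ∎

**Corollary 1.** When $\hat H>0$, the empirical right side of (9) increases strictly from 0 to $\infty$ as $\mu_j$ ranges over $\mathbb R$. It therefore has a unique root. At the true $\mu_j$, the errors in the equations are jointly root-$n$ asymptotically normal, by Lemmas 1 and 2. The derivatives in $\mu_j$ converge locally uniformly to positive limits. Monotonicity gives consistency, and the mean value theorem gives asymptotic normality. ∎

### D: Proof of Theorem 2

Let $\mathcal F_n$ be the $\sigma$-field generated by (3). We need to show that a score orthogonal to both marginals carries little information once the links are removed.

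Harchaoui, Liu and Pal (2020, Theorem 2) established the corresponding additive expansion for joint laws with a square-integrable density relative to their marginals, under a spectral gap condition. For related work on unlinked samples and on information loss, see Bai and Hsing (2005) and Le Cam and Yang (1988). Our joint law has a singular part, because a registered death determines $L$. We therefore give a direct argument that uses the unregistered members.

Let $\mathcal X$ be the set of records last seen alive before $\omega$, and put $\pi=\Pr(X=\emptyset)$. Every other nonempty record determines $L$. For $x\in\mathcal X$, let $r(x,l)$ be the density of the law of $L$ given $X=x$ relative to its law given $X=\emptyset$. This density is bounded, because all hazards are bounded and $\mu H$ and $H(\omega)$ are bounded below.

**Lemma 3.** *If $h$ is bounded and $E[h\mid X]=E[h\mid L]=0$, then for $n\ge2$,*
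$$
\Big\|E\Big[\sum_ih(X_i,L_i)\,\Big|\,\mathcal F_n\Big]\Big\|_2\le4\|r\|_\infty\|h\|_\infty/\pi.
$$

*Proof.* For $i\ne j$, put
$$
\chi_{ij}=\pi^{-1}1\{X_i\in\mathcal X,\ X_j=\emptyset\}\,r(X_i,L_j)\{h(X_i,L_i)-h(X_i,L_j)\}.
$$
The measure $r(x,l')P(dl|x)P(dl'|\emptyset)=P(dl|x)P(dl'|x)$ is symmetric in $(l,l')$. Exchanging $L_i$ and $L_j$ leaves the lists unchanged and reverses the sign of the braces. Hence $E[\chi_{ij}\mid\mathcal F_n]=0$.

The condition $E[h\mid X]=0$ makes $h$ vanish on records that determine $L$. It also gives
$$
E[\chi_{ij}\mid X_i,L_i]=1\{X_i\in\mathcal X\}h(X_i,L_i).
$$
The condition $E[h\mid L]=0$ then reads $\pi h(\emptyset,l)+E[1\{X\in\mathcal X\}r(X,l)h(X,l)]=0$. Thus
$$
E[\chi_{ij}\mid X_j,L_j]=1\{X_j=\emptyset\}h(X_j,L_j).
$$
Hoeffding's decomposition therefore gives $\sum_{i\ne j}\chi_{ij}=(n-1)\sum_ih(X_i,L_i)+\mathcal R_n$, where $E\mathcal R_n^2\le2n(n-1)E\chi_{12}^2$. Condition on $\mathcal F_n$ and use $|\chi_{12}|\le2\|r\|_\infty\|h\|_\infty/\pi$. ∎

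**Construction of the submodel.** By (21) and independent censoring, a patient satisfies
$$
E[\beta(L)\mid X]=m_{\bar\beta}(U,0)+\int_0^\tau\{\bar\beta(U,s)-m_{\bar\beta}(U,s)\}dM_O(s)+\int_\tau^\omega(\beta-m_1)\,dM_1.
$$
Combining this with (14) and (20) gives
$$
E[\psi\mid X]=g_0(U)+\int_0^\tau g_1(U,s)\,dM_O(s)+\int_\tau^\omega g_2(a)\,dM_1(a), \tag{22}
$$
where $g_0,g_1,g_2$ are bounded and $Eg_0(U)=0$. Put $g_3(L)=E[\psi\mid L]$.

Keep the censoring law fixed, and make the following changes:

- multiply the law of $U$, including its atom at infinity, by $1+\epsilon g_0$;
- multiply $\lambda_O$ at durations up to $\tau$ by $1+\epsilon g_1$;
- multiply $\lambda_1$ on $[\tau,\omega]$ by $1+\epsilon g_2$;
- multiply the law of $L$ by $1+\epsilon g_3$.

These determine $I_\epsilon,B_\epsilon,K_\epsilon,Q_\epsilon,D_\epsilon$. On $[0,\omega]$, define
$$
A_\epsilon=D_\epsilon-B_\epsilon-K_\epsilon+Q_\epsilon,\quad H_\epsilon=1-A_\epsilon-I_\epsilon,\quad\mu_\epsilon=A_\epsilon'/H_\epsilon,\quad\iota_\epsilon=I_\epsilon'/H_\epsilon.
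$$
The natural history with these rates has exactly the prescribed laws of $U$ and $L$. Its rates differ uniformly from the true rates by $O(\epsilon)$ and have two bounded derivatives in $\epsilon$. Since $\iota$, $\mu$ and $\lambda_E$ are bounded below, it belongs to the model for small $|\epsilon|$.

Let $p_\epsilon$ be the likelihood ratio of $(X,L)$ relative to $P_0$, and let $g$ be its score at zero. Then $p_\epsilon=1+\epsilon g+O(\epsilon^2)$ and $\partial_\epsilon p_\epsilon=g+O(\epsilon)$, uniformly. These expansions hold for the complete history and are preserved by conditional expectation.

By construction, the marginal scores are (22) and $g_3$. Hence $h=g-\psi$ satisfies $E[h\mid X]=E[h\mid L]=0$. Since $\psi$ is a function of $X$ plus a function of $L$, it follows that $E\psi g=\sigma^2$.

The calculation leading to (19) also differentiates $\theta$ along this path. The derivative at zero is
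$$
\partial_\epsilon E_\epsilon\beta(L)+\partial_\epsilon F_\epsilon\phi-\int(\beta-m_1)Qg_2\,d\Lambda_1.
$$
The first line of (14) gives $E_\epsilon\xi_\phi=F_\epsilon\phi$, so this expression is $\partial_\epsilon E_\epsilon\psi$. Thus
$$
\partial_\epsilon\theta(P_\epsilon)|_{\epsilon=0}=E\psi g=\sigma^2. \tag{23}
$$

**Local asymptotic normality.** The log likelihood ratio of the two lists is
$$
\ell_n(\epsilon)=\log E_0\Big[\prod_ip_\epsilon(X_i,L_i)\,\Big|\,\mathcal F_n\Big].
$$
Its derivative is $E_\epsilon[\sum_i\partial_\epsilon\log p_\epsilon(X_i,L_i)\mid\mathcal F_n]$. Write
$$
\partial_\epsilon\log p_\epsilon=(\psi-E_\epsilon\psi)+h/p_\epsilon+e_\epsilon.
$$
Here $e_\epsilon=O(\epsilon)$ uniformly and $E_\epsilon e_\epsilon=0$. Under $P_\epsilon$, the function $h/p_\epsilon$ has conditional mean zero given either coordinate. Lemma 3 applies to it with uniform constants.

Write $\Psi_n=\sum_i\psi(X_i,L_i)$, which is $\mathcal F_n$-measurable. Uniformly for $|\epsilon|\le z_0/\sqrt n$, we obtain
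$$
\|\ell_n'(\epsilon)-\Psi_n+n\epsilon\sigma^2\|_{L^2(P_\epsilon^n)}=O(1).
$$
Also $E_\epsilon\prod_ip_\epsilon^{-2}=\{1+O(\epsilon^2)\}^n=O(1)$. By the Cauchy–Schwarz inequality, the same remainder is $O(1)$ in $L^1(P_0^n)$. Integrating in $\epsilon$ gives
$$
\ell_n(z/\sqrt n)=z\Psi_n/\sqrt n-z^2\sigma^2/2+O_P(n^{-1/2}).
$$

In a locally asymptotically normal experiment with information $\mathcal I$ and parameter derivative $\dot\theta$, the Hájek–Le Cam convolution and minimax bounds hold with the law $N(0,\dot\theta^2/\mathcal I)$ (van der Vaart and Wellner, 1996, Section 3.11). Here $\mathcal I=\dot\theta=\sigma^2$, which gives the stated bounds.

Finally, by Le Cam's third lemma, $\sqrt n\{\hat\theta-\theta(P_0)\}$ tends to $N(z\sigma^2,\sigma^2)$ under $P_{z/\sqrt n}$. Together with (23), this proves regularity. ∎

### E: Proof of Theorem 3

**The compatible histories.** Take a compatible history and put $\delta=\nu-\mu$. By (11) and $\mu\ge0$, we have $0\le\delta\le d(a,q)$. The balance equations
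$$
R'=-\nu R-I'+K',\qquad Q'=K'-\mu Q-\delta R
$$
give (12). Call a pair $(q,\delta)$ admissible if it solves (12), with $0\le q(0)\le\bar q$ and $0\le\delta\le d(a,q)$.

For two solutions of (12),
$$
(\tilde q-q)'=(\gamma_I-\gamma_K+\tilde\delta)(\tilde q-q)+(\delta-\tilde\delta)(1-q). \tag{24}
$$
Thus raising $q(0)$ or lowering $\delta$ raises $q$, as long as $q\le1$. In particular, every admissible pair satisfies $q\le q_\omega<1$. Since $d$ is nondecreasing in $q$, raising $q(0)$ up to $\bar q$ or lowering $\delta$ towards zero preserves admissibility. Each $q_s$ is admissible, since its derivative is nonnegative when it equals zero.

Conversely, take an admissible pair. Set $\mu=\nu-\delta$ and $\iota=I'/\{(1-q)R\}$. Give hidden patients the excess hazard $\delta/q$, interpreted as zero when $q=0$. Leave the total hazard of recent patients unchanged; their excess hazard is nonnegative because $\mu\le\nu\le\lambda_O$.

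By (12), the functions $H=(1-q)R$ and $Q=qR$ solve the balance equations of this history. It therefore reproduces the law of $X$ and the function $R$, and hence $D$ by (4). So admissible pairs describe exactly the compatible hazards $\mu$.

**Part (a).** Put $b=u+t$. We have $S_P(t|u)=S_*(t|u)\exp(\int_u^b\delta)$, so the minimum is attained at $\delta=0$.

For the maximum, (24) allows us to assume that $q(0)=\bar q$ and $\delta=0$ before $u$. Comparison of scalar differential equations then gives $q_u\le q\le q_b$ on $[u,b]$. By continuity in $s$, there is an $s\in[u,b]$ with $q_s(b)=q(b)$.

We claim that $q\le q_s$ on $[u,b]$. On $[u,s]$ this holds because $q_s=q_\omega$. On $[s,b]$, $q$ satisfies
$$
q'\ge\gamma_K(1-q)+\gamma_Iq-d(a,q)(1-q),
$$
and $q_s$ satisfies the corresponding equality. The right side is Lipschitz in $q\in[0,1]$. If $q>q_s$ at some time, Gronwall's inequality would preserve the strict inequality until $b$, a contradiction.

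Dividing (12) by $1-q$ and integrating gives
$$
\int_u^b\delta=\log\frac{1-q(b)}{1-q(u)}+\int_u^b\left(\gamma_K+\gamma_I\frac q{1-q}\right).
$$
The paths $q$ and $q_s$ have the same endpoints, and $q\le q_s$. Hence $\int_u^b\delta\le\int_s^bd(a,q_s)\,da$.

The maximum over $s$ exists by continuity and is attained by an admissible pair. Multiplying its $\delta$ by a constant in $[0,1]$ preserves admissibility and produces every intermediate value. This proves (13).

**Part (b).** Lemma 1 uses neither (T-1) nor (T-2), and uses no follow-up beyond $\tau$. The argument for (17), with $(R,I-K)$ in place of $(H,I)$, gives weak convergence of the estimator of $\Lambda_*(a)=\int_0^a\nu$. This proves the first assertion.

If $\bar\kappa q_\omega\le\nu$, then $d(a,q_s)=\bar\kappa q_s$. With $\tilde R=Re^{\Lambda_*}$, equation (12) becomes
$$
q_s(a)\tilde R(a)=\bar q+\int_0^ae^{\Lambda_*}dK-\bar\kappa\int_{s\wedge a}^aq_s(1-q_s)\tilde R\,dx.
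$$
Both $\tilde R$ and $\int_0^ae^{\Lambda_*}dK$ have plug-in estimators with uniform error $O_P(n^{-1/2})$, the latter by integration by parts. Moreover, $\tilde R$ is bounded below. By Gronwall's inequality, the plug-in equation has a solution with probability tending to one, and its error is $O_P(n^{-1/2})$ uniformly in $(s,a)$. Integration and maximization preserve this rate.

**Part (c).** For small $\epsilon\ge0$, take $q(0)=\bar q$ and $\delta=\epsilon q$. These pairs are admissible, because $\bar\kappa>0$ and $\nu$ is bounded below. The corresponding rates are smooth in $\epsilon$, and those that vary are uniformly bounded away from zero.

The joint score of $(X,L)$ is therefore bounded. Both marginal laws are constant along the path, so the score has conditional mean zero given either coordinate. By Lemma 3, the score of the unlinked experiment has $L^2$ norm at most $c$, uniformly in $n$ and small $\epsilon$. Integrating along the path shows that the laws of (3) at 0 and at $\epsilon$ are within $c\epsilon$ in total variation, for every $n\ge2$.

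Fix $\epsilon>0$ with $c\epsilon<1$. The two values of $S_P(t|u)$ have ratio $\exp(\epsilon\int_u^bq)$. This exceeds one, because $q>0$ everywhere if $\bar q>0$, and $q>0$ after $\tau$ in any case. An estimator consistent under both laws would give a test with both error probabilities tending to zero. This contradicts the total variation bound. ∎
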